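# Confidence Set Enumeration by Tournament Sort

Claude

*Autonomous unpublished manuscript*

**Abstract**

In multi-label conformal classification, a confidence set consists of the labelsets, among $2^n$, whose loss does not exceed a threshold. Ledaguenel, Capelli and Lagniez showed that if the loss can be minimized under a partial instance in time $\mathcal{O}(n^p)$, then this set can be enumerated with delay $\mathcal{O}(n^{p+1})$. We prove this theorem without backtrack search. The minimization routine describes a knockout tournament between all labelsets, so it suffices to remove the winner repeatedly. The algorithm has four lines, its proof has one invariant, and its delay follows from the fixed depth of a recursion. The same proof gives enumeration by increasing loss, with no priority queue. We then recover the delay bounds for modular losses, informed classification and label interactions.

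## 1 INTRODUCTION

Conformal prediction replaces the single answer of a classifier with a **confidence set** that contains the true answer with a prescribed probability [Papadopoulos et al., 2002]. When an answer is a subset of $n$ labels, testing all candidates is out of reach, even if few of them belong to the set.

Ledaguenel et al. [2026] treat this as a question of enumeration complexity. Their main theorem (their Proposition 1) states that minimizing the loss under a partial instance in time $\mathcal{O}(n^p)$ suffices to enumerate the confidence set with delay $\mathcal{O}(n^{p+1})$. All their other delay bounds rest on it. The proof uses the *flashlight method*: it keeps a stack of pending branches, prunes the useless ones, and shows that the search progresses towards its next output. A second algorithm, with its own analysis, ranks the outputs by loss.

In this paper, we start from a different observation: **deleting one labelset can change the minimum under only $n+1$ prefixes, namely its own.** We can therefore output a best labelset, repair these $n+1$ values, and start again. Every round has the same length and produces one output, so no progress argument is needed. This proves the theorem and its ranked version at once.

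**Outline** Section 2 discusses earlier proofs and the origin of the ideas we use, and Section 3 fixes notation. Section 4 contains the entire proof of the main theorem. Sections 5 to 7 derive its three applications, and Section 8 concludes. No proof relies on an outside result.

## 2 RELATED WORKS

The flashlight method is classical. The shortest justification we know is the paragraph preceding Proposition 2 of Mary and Strozecki [2019], which appeals to a depth-first traversal of the tree of prefixes of solutions. Ledaguenel et al. [2026] analyze this traversal explicitly.

Ranked enumeration usually follows Murty [1968] and Lawler [1972], who partition the remaining solutions into subproblems; see Eppstein [2014] for a survey. Amarilli et al. [2024, Theorem 3.1] apply this procedure to decomposable circuits, with a priority queue and four invariants.

The mechanism we use is tournament sort, or *tree selection* [Knuth, 1998, Section 5.2.3]. It has two close relatives. Recursive enumeration of shortest paths also updates values only along the last output [Jiménez and Marzal, 1999, Tziavelis et al., 2020]. Shi et al. [2020] sample without replacement using a lazily built prefix tree that stores the remaining probability mass, where ours stores the remaining minimum. We claim no new data structure. Our contribution is the proof obtained by recognizing that the hypothesis of the theorem supplies the exponentially large initial tournament.

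For the applications, we evaluate circuits in semirings [Darwiche and Marquis, 2004, Kimmig et al., 2017], a known technique whose proof we include. Circuits for polynomial objectives, including cardinality constraints, are studied by Capelli et al. [2023]. The losses and encodings of Sections 5 to 7 are those considered by Ledaguenel et al. [2026].

## 3 PRELIMINARIES

### 3.1 MULTI-LABEL CONFORMAL CLASSIFICATION

The labels are boolean variables $\mathbf{Y}=\{Y_1,\dots,Y_n\}$, and a **labelset** is a vector $\mathbf{y}\in\mathcal{Y}=\{0,1\}^n$. A **partial instance** $\pi$ fixes some labels, and $\mathbf{y}\models\pi$ means that $\mathbf{y}$ extends it. A $k$-**prefix** fixes exactly $Y_1,\dots,Y_k$. For $k<n$, its **children** $\pi^{+0}$ and $\pi^{+1}$ also fix $Y_{k+1}$, to $0$ and $1$ respectively. The empty prefix is $[\,]$.

A loss $\ell$ maps a score vector $\mathbf{a}\in[0,1]^n$ and a labelset to a value in $\mathbb{R}\cup\{+\infty\}$. Calibration provides a threshold $\tau\in\mathbb{R}$, and the confidence set is

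$$C(\mathbf{a})=\{\mathbf{y}\in\mathcal{Y}\mid \ell(\mathbf{a},\mathbf{y})\leqslant\tau\}.$$

### 3.2 ENUMERATION COMPLEXITY

**Definition 1** (Confidence set enumeration)**.** *$\mathtt{Enum}(\ell)$ is the problem of listing each element of $C(\mathbf{a})$ exactly once, given $\mathbf{a}$ and $\tau$.*

The **delay** bounds the time before the first output, between consecutive outputs, and after the last one [Johnson et al., 1988]. Operations on numbers and pointers have unit cost, and $\min\varnothing=+\infty$.

### 3.3 BOOLEAN CIRCUITS

Circuits appear only in Sections 6 and 7. A circuit $\kappa$ is a rooted directed acyclic graph with $|\kappa|\geqslant 1$ edges, whose leaves are literals, $\top$ or $\bot$, and whose other nodes are $\wedge$ or $\vee$. We write $\mathrm{var}(u)$ for the set of variables below a node $u$.

Following Darwiche and Marquis [2002], $\kappa$ is in sDNNF if the children of each $\wedge$-node have pairwise disjoint variable sets (**decomposability**) and the children of each $\vee$-node have equal variable sets (**smoothness**). It is in sd-DNNF if, moreover, no two children of a $\vee$-node share a model (**determinism**). We assume that a circuit mentions all the variables under consideration. Remark 3 lifts this convention for the delay bounds.

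## 4 TOURNAMENT ENUMERATION

**Definition 2** (Loss minimization)**.** *$\mathtt{Min}(\ell)$ is the problem of computing, from $\mathbf{a}$ and a partial instance $\pi$, the value*

$$\mathrm{MIN}(\pi)=\min_{\mathbf{y}\models\pi}\ell(\mathbf{a},\mathbf{y}).$$

View the binary tree of prefixes as a knockout tournament in which the smaller loss wins each match. Then $\mathrm{MIN}(\pi)$ is the loss of the winner at $\pi$.

Algorithm 1 works on a table $m$ whose initial contents are $m[\pi]=\mathrm{MIN}(\pi)$. An initial value is computed only when it is first read. The table is stored as a binary tree with pointers and the current prefix as one shared array, so an access takes constant time plus at most one call to MIN.

**Algorithm 1** Enumerate the confidence set by removing winners

```
1: function EXTRACT(π)
2:     if π is a labelset then output π;  m[π] ← +∞
3:     else EXTRACT(a child of π with least entry);  m[π] ← min(m[π⁺⁰], m[π⁺¹])

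4: while m[[ ]] ≤ τ do EXTRACT([ ])
```

We call an iteration of line 4 a **round**.

**Proposition 1** (Main theorem)**.** *If $\mathtt{Min}(\ell)$ can be solved in time $T\geqslant1$, then Algorithm 1 solves $\mathtt{Enum}(\ell)$ with delay $\mathcal{O}(nT)$, in order of non-decreasing loss. In particular, time $\mathcal{O}(n^p)$ gives delay $\mathcal{O}(n^{p+1})$.*

*Proof.* We show that, between rounds,

$$m[\pi]=\min\{\ell(\mathbf{a},\mathbf{y})\mid \mathbf{y}\models\pi,\ \mathbf{y}\text{ not yet output}\}\quad\text{for every prefix }\pi. \tag{1}$$

This holds initially. Under (1), each inner entry equals the smaller entry of its children, so a round descends to a labelset $\mathbf{y}$ with $m[\mathbf{y}]=m[[\,]]\leqslant\tau<+\infty$. Thus $\mathbf{y}$ is a new element of $C(\mathbf{a})$, of least loss among those remaining. Outputting it affects (1) only at the prefixes of $\mathbf{y}$, and the round corrects exactly these entries, from longest to shortest. Hence (1) persists, and the loop stops exactly when $C(\mathbf{a})$ is exhausted.

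A round consists of $n+1$ nested calls, each doing $\mathcal{O}(T)$ work of its own, and produces one output. This gives the delay. □

**Example 1.** *Let $00,01,10,11$ have losses $3,1,2,5$, and let $\tau=2$. The entries at $[\,],[0],[1]$ start as $1,1,2$. The first round outputs $01$ and leaves $2,3,2$. The second outputs $10$ and leaves $3,3,5$, which ends the loop.*

Table 1 compares what has to be checked in each proof. The flashlight argument is itself short, and ours is about as long as its summary by Mary and Strozecki [2019]. The simplification is structural: there is no traversal or pruning rule to justify, no search between outputs to bound, and no second proof for ranking.

| Proof | Each solution appears once by | The delay is bounded by | Ranked |
|---|---|---|---|
| Flashlight | correctness of depth-first search and of pruning | absence of dead ends, then a progress argument | no |
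| Lawler–Murty | a partition of the remaining solutions, kept in a priority queue | absence of dead ends, then the size and cost of the queue | yes |
| Tournament | Equation 1 | the fixed length of a round | yes |

Table 1: Ingredients of the three proofs.

**Remark 1.** *For ranked enumeration, Ledaguenel et al. [2026, Remark 4] state a delay of $\mathcal{O}(n^{p+1}\log(nk))$ after $k$ outputs. Proposition 1 has no logarithmic factor. The Lawler–Murty procedure can also avoid this factor with a suitable priority queue.*

**Remark 2.** *The theorem makes no claim on space, and Algorithm 1 stores up to $2n$ new entries per output. If ranking is not required, $\mathcal{O}(n)$ entries suffice, as for the flashlight method. Replace each initial value by $\tau$ if it is at most $\tau$, and by $+\infty$ otherwise. Break ties towards $\pi^{+0}$, so that outputs come in lexicographic order. When line 3 writes $+\infty$, discard the two children, which are never read again. Between rounds, a prefix with stored children then has both a past and a future output among its extensions. It is therefore a prefix of the latest output, so there are at most $n$ such prefixes.*

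## 5 MODULAR LOSSES

**Definition 3.** *A loss is **modular** if it has the form $\ell(\mathbf{a},\mathbf{y})=\sum_{i=1}^n f_i(a_i,y_i)$, with real-valued terms that can each be evaluated in constant time.*

The next statement contains Proposition 2 of Ledaguenel et al. [2026]. Here and in the following sections, the outputs also come ranked by loss.

**Proposition 2.** *For a modular loss $\ell$, $\mathtt{Enum}(\ell)$ can be solved with delay $\mathcal{O}(n)$.*

*Proof.* Free labels are minimized independently. Thus $\mathrm{MIN}([\,])$ takes time $\mathcal{O}(n)$, and for an $(i-1)$-prefix $\pi$,

$$\mathrm{MIN}(\pi^{+b})=\mathrm{MIN}(\pi)+f_i(a_i,b)-\min_{c\in\{0,1\}}f_i(a_i,c). \tag{2}$$

If each stored node remembers its initial value, every later call to MIN takes constant time. Apply Proposition 1. □

## 6 INFORMED CONFORMAL CLASSIFICATION

Suppose now that a circuit $\kappa$ describes the valid labelsets. All the computations we need on circuits are instances of the following standard fact [Kimmig et al., 2017].

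**Lemma 3.** *Let $w$ map literals to a commutative semiring $(K,\oplus,\otimes)$, and let $\kappa$ be in sDNNF. If $\oplus$ is idempotent or $\kappa$ is deterministic, then*

$$W=\bigoplus_{\mathbf{x}\models\kappa}\ \bigotimes_{l\,:\,\mathbf{x}\models l}w(l) \tag{3}$$

*can be computed with $\mathcal{O}(|\kappa|)$ semiring operations.*

*Proof.* Let $W(u)$ be the same sum over the models of a node $u$ on $\mathrm{var}(u)$. At leaves $l$, $\top$ and $\bot$, it equals $w(l)$, the unit and the zero of $K$ respectively.

A model of a decomposable $\wedge$-node is an independent choice of one model per child. By distributivity, $W(u)$ is the product of the children's values.

The set of models of a smooth $\vee$-node is the union of those of its children. Repetitions in this union are harmless under idempotence and absent under determinism, so $W(u)$ is the sum of the children's values.

Evaluating each node once, from the leaves up, takes at most one operation per edge. □

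### 6.1 SEMANTIC FILTERING

The **filtered loss** $\ell^\kappa$ agrees with $\ell$ on the models of $\kappa$ and is $+\infty$ elsewhere. We use the idempotent semiring $\mathbb{T}=(\mathbb{R}\cup\{+\infty\},\min,+)$. For a modular loss and a partial instance $\pi$, set

$$w_\pi(Y_i)=f_i(a_i,1),\qquad w_\pi(\neg Y_i)=f_i(a_i,0),$$

except that literals falsified by $\pi$ receive weight $+\infty$.

**Proposition 4.** *Let $\ell$ be modular and $\kappa$ be in sDNNF. Then $\mathtt{Min}(\ell^\kappa)$ takes time $\mathcal{O}(|\kappa|)$, and $\mathtt{Enum}(\ell^\kappa)$ can be solved with delay $\mathcal{O}(n|\kappa|)$.*

*Proof.* In $\mathbb{T}$ with weights $w_\pi$, Equation 3 is the least loss of a model of $\kappa$ extending $\pi$. Apply Lemma 3 and Proposition 1. □

### 6.2 SEMANTIC CONDITIONING

Let $p(\mathbf{y}|\mathbf{a})=\prod_i\big(a_iy_i+(1-a_i)(1-y_i)\big)$ and $p(\kappa|\mathbf{a})=\sum_{\mathbf{y}\models\kappa}p(\mathbf{y}|\mathbf{a})$. When $p(\kappa|\mathbf{a})>0$, the **conditioned loss** $\ell^\kappa_{sc}$ equals $-\log p(\mathbf{y}|\mathbf{a})+\log p(\kappa|\mathbf{a})$ on the models of $\kappa$, and $+\infty$ elsewhere.

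**Proposition 5.** *For $\kappa$ in sd-DNNF, $\mathtt{Enum}(\ell^\kappa_{sc})$ can be solved with delay $\mathcal{O}(n|\kappa|)$.*

*Proof.* We shift the threshold, as in the original proof. Compute $p(\kappa|\mathbf{a})$ by Lemma 3 in $(\mathbb{R},+,\times)$, with $w(Y_i)=a_i$ and $w(\neg Y_i)=1-a_i$. Then apply Proposition 4 to the modular loss $-\log p(\mathbf{y}|\mathbf{a})$ and the threshold $\tau-\log p(\kappa|\mathbf{a})$. Terms $-\log 0=+\infty$ cause no difficulty, since they belong to $\mathbb{T}$. □

## 7 WEIGHTED FUNCTIONAL ENCODINGS

Some losses become modular once auxiliary variables $\mathbf{Z}$ are added.

**Definition 4.** *A **weighted functional encoding** of $\ell$ consists of a circuit $\kappa(\mathbf{Y},\mathbf{Z})$, terms $f_i$, and real weights $\nu$ on the literals of $\mathbf{Z}$. Each labelset $\mathbf{y}$ must extend to exactly one model $\mathbf{yz}$ of $\kappa$, and this model must satisfy*

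$$\ell(\mathbf{a},\mathbf{y})=\sum_i f_i(a_i,y_i)+\sum_{l\,:\,\mathbf{z}\models l}\nu(l).$$

**Proposition 6.** *Given such an encoding with $\kappa$ in sDNNF, $\mathtt{Min}(\ell)$ takes time $\mathcal{O}(|\kappa|)$, and $\mathtt{Enum}(\ell)$ can be solved with delay $\mathcal{O}(n|\kappa|)$.*

*Proof.* In $\mathbb{T}$, with weights $w_\pi$ on $\mathbf{Y}$ and $\nu$ on $\mathbf{Z}$, Equation 3 equals $\mathrm{MIN}(\pi)$. Apply Lemma 3 and Proposition 1. □

The main example penalizes pairs of labels according to a matrix $\mu\in\{0,1\}^{n\times n}$:

$$\ell_\mu(\mathbf{a},\mathbf{y})=\sum_i f_i(a_i,y_i)+\sum_{i<j}\mu_{ij}y_iy_j.$$

Let $F^\mu$ denote a circuit equivalent to the conjunction of $Z_{ij}\Leftrightarrow(Y_i\wedge Y_j)$ over the pairs $i<j$ with $\mu_{ij}=1$. Each labelset extends to exactly one of its models, given by $z_{ij}=y_iy_j$.

### 7.1 SPARSE INTERACTIONS

**Corollary 7.** *Given $F^\mu$ in sDNNF, $\mathtt{Enum}(\ell_\mu)$ can be solved with delay $\mathcal{O}(n|F^\mu|)$.*

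*Proof.* Apply Proposition 6 with $\nu(Z_{ij})=1$ and $\nu(\neg Z_{ij})=0$. □

### 7.2 DENSE INTERACTIONS

For dense $\mu$, Ledaguenel et al. [2026, Section 8.3] obtain the bound below from their Propositions 9 and 10 and Lemma 11. They build one circuit per cardinality, join these with selector variables, and verify that the result is smooth, decomposable and functional. We bypass this construction by performing its underlying convolution directly on numbers.

**Proposition 8.** *Given $F^{1-\mu}$ in sDNNF, $\mathtt{Enum}(\ell_\mu)$ can be solved with delay $\mathcal{O}(n^3|F^{1-\mu}|)$.*

*Proof.* Writing $|\mathbf{y}|=\sum_i y_i$, we have

$$\ell_\mu(\mathbf{a},\mathbf{y})=\binom{|\mathbf{y}|}{2}+h(\mathbf{y}),\qquad h(\mathbf{y})=\sum_i f_i(a_i,y_i)-\sum_{i<j,\ \mu_{ij}=0}y_iy_j.$$

Apply Lemma 3 to $F^{1-\mu}$ in the polynomial semiring $\mathbb{T}[t]$, which is commutative and idempotent. Use the weights $w_\pi$, $\nu(Z_{ij})=-1$ and $\nu(\neg Z_{ij})=0$, and attach a factor $t$ to each positive literal $Y_i$.

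A labelset $\mathbf{y}\models\pi$ contributes the monomial of degree $|\mathbf{y}|$ with coefficient $h(\mathbf{y})$, and any other labelset contributes the zero of the semiring. The coefficient of $t^k$ in $W$ is therefore

$$c_k=\min\{h(\mathbf{y})\mid\mathbf{y}\models\pi,\ |\mathbf{y}|=k\},$$

and $\mathrm{MIN}(\pi)=\min_{0\leqslant k\leqslant n}\big(c_k+\binom{k}{2}\big)$.

By decomposability, every polynomial in the computation has degree at most $n$, so each semiring operation takes time $\mathcal{O}(n^2)$. Apply Proposition 1 with $T=\mathcal{O}(n^2|F^{1-\mu}|)$. □

**Remark 3.** *The delay bounds remain valid if the circuit omits some variables. Only labels can be omitted, since they determine the auxiliary variables. Each omitted $Y_i$ multiplies Equation 3 by $w(Y_i)\oplus w(\neg Y_i)$. For $p(\kappa|\mathbf{a})$, this factor is $1$. In $\mathbb{T}$, these factors together give the minimum of a modular loss, which Equation 2 updates in constant time. In $\mathbb{T}[t]$, they are at most $n$ polynomials of degree at most one, and multiplying by them takes time $\mathcal{O}(n^2)$ in total.*

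## 8 CONCLUSION

A routine that minimizes a loss under a prefix gives access to a completed tournament between all labelsets. Running tournament sort on it proves the main theorem of Ledaguenel et al. [2026], together with its ranked version, from a single invariant. Their delay bounds for modular, informed and pairwise losses then follow from one update formula and one circuit evaluation. Ranking uses memory that grows with the number of outputs, while unranked enumeration needs only linearly many table entries.
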